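\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\um}{\underline m}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\br}{\mathbf r}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{Sharp limits on the number of spikes in the additive centering of non-smooth linear spectral statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Silverstein and Yao showed that each of finitely many population spikes adds its own explicit term to the centering of an analytic linear spectral statistic. We determine how many spikes this rule allows when the derivative of the test function lies in the Besov space $B^s_{1,\infty}$, which permits singularities like $|x-x_0|^s$. The entries are real, i.i.d.\ and have all moments, the spikes stay away from $0$ and $\infty$, and $p/n\to y\in(0,\infty)\setminus\{1\}$. The central limit theorem with additive centering holds for $o(n^\gamma)$ spikes. Here $\gamma=s/(s+2)$ for general spikes ($0<s<2$), $\gamma=2s/(2s+3)$ for spikes at or below the phase transition ($0<s<3/2$), and $\gamma=(2s+1)/(2s+3)$ for spikes uniformly below it ($0<s<1/2$). In each case an explicit example shows that $o$ cannot be replaced by $O$, and we compute its limiting bias.
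\end{abstract}

\section{Introduction}

Let $(x_{ij})$ be i.i.d.\ real random variables with mean $0$, variance $1$ and finite moments of all orders, and put $X=n^{-1/2}(x_{ij})_{i\le p,\,j\le n}$. Assume that $y_n=p/n\to y\in(0,\infty)\setminus\{1\}$. For a deterministic real covariance matrix $\Sigma$, consider
\[
S_n=\Sigma^{1/2}XX^T\Sigma^{1/2},\qquad S_n^0=XX^T,
\]
and the linear spectral statistics (LSS) $T_n(f)=\tr f(S_n)$ and $T_n^0(f)=\tr f(S_n^0)$. The spectral distribution of the null matrix $S_n^0$ tends to the Mar\v{c}enko--Pastur law $G^y$, whose upper edge is $b=(1+\sqrt y)^2$.

In the spiked model of Johnstone (2001), the spectrum of $\Sigma$ is
\begin{equation}\label{model}
a_1,\dots,a_M,\underbrace{1,\dots,1}_{p-M}.
\end{equation}
We let $M$ and the spikes $a_i\ne1$ depend on $n$, but keep the spikes in a fixed compact subset of $(0,\infty)$. The eigenvectors are arbitrary. All these assumptions are in force throughout. A spike $a$ is \emph{distant} if $|a-1|>\sqrt{y_n}$ and \emph{close} otherwise. For fixed $M$, a distant spike produces a sample eigenvalue near $\phi_n(a)=a+y_na/(a-1)$; see Baik et al.\ (2005) and Baik and Silverstein (2006).

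The central limit theorem (CLT) of Bai and Silverstein (2004) and Pan and Zhou (2008) centers $T_n(f)$ at $pF^{y_n,H_n}(f)$. Here $H_n$ is the spectral distribution of $\Sigma$, and $F^{y_n,H_n}$ is defined only implicitly, by the Mar\v{c}enko--Pastur equation. For fixed $M$ and analytic $f$, Wang, Silverstein and Yao (2014) replaced this quantity by an explicit \emph{additive centering}
\begin{equation}\label{add}
pG^{y_n}(f)+\sum_{i=1}^M L_{a_i}(f).
\end{equation}
Such first-order corrections were studied further by Passemier et al.\ (2015), Dobriban (2017) and Shlyakhtenko (2018). Liu et al.\ (2023) treat spikes of diverging size, and Najim and Yao (2016) treat general $\Sigma$ and sufficiently differentiable $f$ with an implicit centering. Cipolloni and Erd\H{o}s (2020) describe the difference between the LSS of a sample covariance matrix and of its minor. Extreme eigenvalues under perturbations of growing rank are the subject of P\'ech\'e (2006), Adler et al.\ (2010), Huang (2018) and Shmalo (2026).

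This note asks how far the two hypotheses behind \eqref{add}, fixed $M$ and analytic $f$, can be relaxed together. The answer is a sharp trade-off which depends on the position of the spikes. For functions with a kink, such as $(x-x_0)_+$, formula \eqref{add} allows exactly $o(n^{1/3})$ general spikes and exactly $o(n^{2/5})$ close spikes. To our knowledge, neither the sufficiency of such thresholds nor the bias arising at them was known. Our moment assumption is stronger than the fourth moment used by Wang et al.\ (2014), and we do not treat $y=1$ or complex entries.

The proofs use the trace formula of Krein (1953), the perturbation determinant familiar from work on outliers (Benaych-Georges and Nadakuditi, 2011), and the local laws of Knowles and Yin (2017). The reduction of a rough test function to Poisson integrals follows Sosoe and Wong (2013). The null CLT that we obtain along the way is a covariance analogue of results for Wigner matrices in that paper and in Landon and Sosoe (2022).

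Section \ref{main} states and proves the two theorems. Section \ref{appl} applies them to the size of a test. Three technical derivations are given in the Appendix.

\section{The additive centering for non-smooth test functions}\label{main}

Write $h_i=a_i-1$, $\tau=M/n$ and $z=x+i\eta$. Let $m$ be the Stieltjes transform of $G^{y_n}$ and $\um=y_nm-(1-y_n)/z$ its companion. The function
\[
w(z)=1+zm(z)=\frac{\um(z)}{1+\um(z)}=\int\frac{t}{t-z}\,dG^{y_n}(t)
\]
maps $\CC^+$ onto the half-disc $\{|w|<y_n^{-1/2},\ \Im w>0\}$, and
\begin{equation}\label{Z0}
z=-\frac1{\um}+\frac{y_n}{1+\um}=1+y_n-\frac1w-y_nw=:Z_0(w).
\end{equation}
Hence $z-(1\pm\sqrt{y_n})^2=-(1\pm\sqrt{y_n}w)^2/w$. For bounded $\eta$ this gives
\begin{equation}\label{sqrt}
|1\pm\sqrt{y_n}\,w|\ge c\sqrt\eta,\qquad |1-y_nw^2|\ge c\sqrt\eta .
\end{equation}

After an integration by parts in $\um$, the contribution of a spike $a$ in Theorem 1 of Wang et al.\ (2014) becomes $L_a(f)=(2\pi i)^{-1}\oint f\,d\log\{1+(a-1)w\}$. Now $\Log\{1+(a-1)w\}$ is the Stieltjes transform of the compactly supported function $\xi_a(t)=\pi^{-1}\lim_{\eta\downarrow0}\Arg\{1+(a-1)w(t+i\eta)\}$. So, with $\theta=(a-1)/\sqrt{y_n}$,
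\begin{equation}\label{La}
L_a(f)=\int f'\xi_a
=\frac1\pi\int_0^\pi f(1+y_n+2\sqrt{y_n}\cos t)\,\frac{\theta\cos t-\theta^2}{1-2\theta\cos t+\theta^2}\,dt+\iota\, f(\phi_n(a)),
\end{equation}
where $\iota=0,\frac12,1$ for $|\theta|<1$, $|\theta|=1$, $|\theta|>1$ respectively. We take \eqref{La} as the definition when $f$ is not analytic.

For $0<s<2$, let $\cN^s$ be the space of real absolutely continuous functions with
\[
\|f\|_s=\|f'\|_{L^1}+\sup_{t>0}t^{-s}\|f'(\cdot+t)-2f'+f'(\cdot-t)\|_{L^1}<\infty ,
\]
that is, with $f'\in B^s_{1,\infty}(\R)$. With probability tending to one, the centered statistics depend only on the values of $f$ on a fixed compact subinterval of $(0,\infty)$. We therefore apply smooth cutoffs without mention. In this sense $|x-x_0|^s$ and $(x-x_0)_+^s$ belong to $\cN^s$, and every convex function belongs to $\cN^1$.

We distinguish three cases. In each of them $\gamma=\nu/(1+\nu)$.
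\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|l|c|c|c}
Case & Condition on all spikes & Range of $s$ & $\nu$ & $\gamma$\\\hline
A & none & $0<s<2$ & $s/2$ & $s/(s+2)$\\
B & $|h_i|\le\sqrt{y_n}$ & $0<s<3/2$ & $2s/3$ & $2s/(2s+3)$\\
C & $|h_i|\le(1-\delta)\sqrt{y_n}$, $\delta>0$ fixed & $0<s<1/2$ & $s+1/2$ & $(2s+1)/(2s+3)$
\end{tabular}
\end{center}
The error of the additive rule is
\[
R_n(f)=T_n(f)-T_n^0(f)-\sum_{i=1}^ML_{a_i}(f).
\]

\begin{theorem}\label{th1}
In each of the cases A, B, C, let $s$ be in the stated range, $f\in\cN^s$ and $M=o(n^\gamma)$. Then $\E|R_n(f)|\to0$, and
\begin{equation}\label{clt}
T_n(f)-pG^{y_n}(f)-\sum_{i=1}^ML_{a_i}(f)\ \Rightarrow\ N\big(\mu(f),\sigma^2(f)\big),
\end{equation}
where $\mu(f)$ and $\sigma^2(f)\ge0$ are the same as for $\Sigma=I$.
\end{theorem}

The second theorem shows that none of the three rates can be improved.

\begin{theorem}\label{th2}
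In each of the three cases, let $s$ be in the stated range. Suppose that $p=yn+O(1)$, $\Sigma=\diag(aI_M,I_{p-M})$ and $M/n^\gamma\to\kappa\in(0,\infty)$, where
\begin{itemize}
\item[A.] $a>1+\sqrt y$ is fixed and $x_0=a+ya/(a-1)$;
\item[B.] $a=1+\sqrt{y_n}$ and $x_0=b$;
\item[C.] $a\in(1,1+\sqrt y)$ is fixed and $x_0=b$.
\end{itemize}
Let $f(x)=(x-x_0)_+^s+f_0(x)$, with $f_0\in\cN^{s'}$ for some $s'\in(s,2)$. Then $R_n(f)\to K\kappa^{1+\nu}$ in probability, with $K>0$. Consequently the left side of \eqref{clt} converges in law to $N(\mu(f)+K\kappa^{1+\nu},\sigma^2(f))$.

With $\Lambda_1=a^2\{1-y/(a-1)^2\}$ and $\Lambda_2=b^2/\sqrt y$, the constant in case A ($k=1$) and case B ($k=2$) is
\[
K=\Lambda_k^{s/(k+1)}I_k(s),\qquad
I_k(s)=\frac{\Gamma(s+1)}{(k+1)\,\Gamma\big(1+\frac s{k+1}\big)\,\Gamma\big(2+\frac{ks}{k+1}\big)} .
\]
In case C it is
\[
K=\frac{\mathrm B(s+1,3/2)}{\pi\sqrt{\Lambda_2}}\,d^{\,s+3/2},\qquad d=\frac{(a-1)\,b}{\sqrt y\,(1+\sqrt y-a)} .
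\]
\end{theorem}

Thus, for $p=yn+O(1)$ and in each case, \eqref{clt} holds for all $f\in\cN^s$ and all populations with at most $M_n$ spikes \emph{if and only if} $M_n=o(n^\gamma)$. For necessity, apply Theorem \ref{th2} along a subsequence on which $M_n\ge\kappa n^\gamma$.

In each row of the table, $\gamma\uparrow1/2$ at the end of the range of $s$. Since the spaces $\cN^s$ are nested, smoother functions allow $M\le n^{1/2-\eps}$ for every $\eps>0$. The exponent $1/2$ cannot be exceeded even by polynomials. Indeed $pF^{y_n,H_n}(x^2)=\tr\Sigma^2+(\tr\Sigma)^2/n$, which differs from \eqref{add} by exactly $(\sum h_i)^2/n$.

\subsection{Preliminary estimates}

An event holds with high probability if its complement has probability $O(n^{-D})$ for every $D$. We write $Y\prec\Psi$ if $|Y|\le n^\eps\Psi$ with high probability for every $\eps>0$. The following known facts will be used.

\medskip\noindent
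(F1) \emph{Local law} (Knowles and Yin, 2017, Theorem 3.6). Let $\zeta=\sqrt z$ and
\[
\cG=\begin{pmatrix}-\zeta I_p&X\\X^T&-\zeta I_n\end{pmatrix}^{-1},\qquad \Pi=\zeta\diag(mI_p,\um I_n).
\]
Uniformly for $c\le|z|\le C$, $\eta\ge n^{-1+\eps}$ and deterministic unit vectors $u,v$,
\[
u^T(\cG-\Pi)v\prec\sqrt{\frac{\Im\um}{n\eta}}+\frac1{n\eta},\qquad
\frac1n\tr(X^TX-z)^{-1}-\um\prec\frac1{n\eta}.
\]

\noindent
(F2) \emph{Rigidity} (ibid., Theorem 3.12). Suppose that the support of $F^{y_n,H_n}$ in $(0,\infty)$ is one interval, whose length and distance from $0$ are bounded below, and that the density is bounded below at any fixed distance from the ends. Suppose also that the companion transform $\um_n$ of $F^{y_n,H_n}$ satisfies $|1+t\um_n|\ge c$ at both ends, for each eigenvalue $t$ of $\Sigma$. Then $p\sup_t|F^{S_n}(t)-F^{y_n,H_n}(t)|\prec1$, where $F^{S_n}$ is the spectral distribution function of $S_n$. Moreover, the distances from the extreme nonzero eigenvalues to the ends are $\prec n^{-2/3}$. This applies in particular to $\Sigma=I$.

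\medskip\noindent
(F3) Let $\br_1,\dots,\br_p\in\R^n$ be the rows of $X$. If $T$ is independent of $\br_j$, then $\br_j^TT\br_j-n^{-1}\tr T\prec n^{-1}\|T\|_F$, and the conditional variance of $\br_j^TT\br_j$ is at most $Cn^{-2}\|T\|_F^2$. A symmetric rank-one perturbation of a symmetric matrix $B$ changes $\tr (B-z)^{-1}T$ by at most $\|T\|/\eta$. See Bai and Silverstein (2010).

\medskip
By (F2) for $\Sigma=I$, there is a compact interval $J\subset(0,\infty)$ which contains, with high probability, all nonzero eigenvalues of $S_n$ and $S_n^0$. Enlarge it to contain the supports of all the $\xi_{a}$ with $a$ in the allowed compact set. Fix concentric closed discs $\cD_0\subsetneq\cD\subset\{\Re z>0\}$, centered on $\R$, with $J$ in the interior of $\cD_0$. On $\cD\cap\CC^+$, the quantities $|\um|$ and $|1+\um|$ are bounded above and below, $\Im w\ge c\eta$, and $|\um'|\le C\eta^{-1/2}$.

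For a bounded, compactly supported real function $\xi$, put
\[
U_\xi(z)=\Im\int\frac{\xi(t)}{t-z}\,dt .
\]
If $\xi$ is supported in $J$, then $U_\xi$ is harmonic off $J$, including at infinity. Poisson's formula for the exterior of $\cD_0$ then gives
\begin{equation}\label{far}
|U_\xi(z)|\le C\int_{\partial\cD_0\cap\CC^+}|U_\xi(z')|\,|dz'|,\qquad z\notin\cD .
\end{equation}

\begin{lemma}\label{smooth}
For $f\in\cN^s$ there is a decomposition $f'=\sum_{j\ge0}g_j$ in $L^1$, not depending on $s$, into real entire functions, such that for every random $\xi$ as above
\[
\E\Big|\int g_j\xi\Big|\le C\,2^{-js}\|f\|_s\,\sup_{x\in\R}\E|U_\xi(x+i2^{-j})| .
\]
\end{lemma}

\begin{proof}
Take an even real Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ off $[-2,2]$. Let $\varphi_j=2^j\varphi(2^j\cdot)$, $g_0=\varphi*f'$ and $g_j=(\varphi_j-\varphi_{j-1})*f'$. For $j\ge1$ the kernel is even with integral zero, so $g_j$ is an average of second differences of $f'$. Hence $\|g_j\|_{L^1}\le C2^{-js}\|f\|_s$.

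Define $\chi$ by $\hat\chi(t)=e^{|t|}\hat\varphi(t/2)$. This transform is Lipschitz with compact support, so $\chi\in L^1$. With $P_\eta$ the Poisson kernel and $\chi_j=2^j\chi(2^j\cdot)$, we have $g_j=P_{2^{-j}}*\chi_j*g_j$. Therefore $\pi\int g_j\xi=\int(\chi_j*g_j)(x)\,U_\xi(x+i2^{-j})\,dx$, and the bound follows.
\end{proof}

Let $N(t)$ and $N^0(t)$ count the eigenvalues of $S_n$ and $S_n^0$ above $t$. From now on
\[
\xi=N-N^0-\sum_{i}\xi_{a_i},\qquad \xi^0(t)=N^0(t)-pG^{y_n}((t,\infty)).
\]
Then $R_n(f)=\int f'\xi$ and $T_n^0(f)-pG^{y_n}(f)=\int f'\xi^0$. Since $X^T\Sigma X-X^TX$ has rank at most $M$, we have $|\xi|\le2M$ and $|U_\xi|\le2\pi M$.

Write $\Sigma=I+VDV^T$ with $V^TV=I_M$ and $D=\diag(h_i)$. Define the $M\times M$ matrices
\[
W=V^TS_n^0(S_n^0-z)^{-1}V,\qquad \Delta=(D^{-1}+wI)^{-1}(W-wI).
\]
The next inequality requires no bound on the operator norm of $\Delta$. This is what allows us to reach the exact thresholds.

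\begin{lemma}\label{det}
For every $z\in\CC^+$, $|U_\xi(z)|\le|\tr\Delta|+C\|\Delta\|_F^2$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
We have $\det(S_n-z)=\det(\Sigma S_n^0-z)=\det(S_n^0-z)\det(I+DW)$. Thus
\[
\exp\int\frac{\xi(t)}{t-z}\,dt=\frac{\det(I+DW)}{\det(I+wD)}=\det(I+\Delta)\ne0 .
\]
For $0\le t<1$, the matrix $D^{-1}+(1-t)wI+tW$ has positive definite imaginary part, so $I+t\Delta$ is invertible. Hence no eigenvalue $\delta_j$ of $\Delta$ lies in $(-\infty,-1]$. It follows that $\sum_j\Log(1+\delta_j)$ is a continuous logarithm of $\det(I+\Delta)$ on $\CC^+$. It vanishes at $i\infty$, so $U_\xi=\sum_j\Arg(1+\delta_j)$. Finally, $|\Arg(1+\delta_j)-\Im\delta_j|\le C|\delta_j|^2$, and $\sum|\delta_j|^2\le\|\Delta\|_F^2$ by Schur's inequality.
\end{proof}

The factors $n^\eps$ hidden in (F1) and (F2) are too large for our purpose. The next two lemmas, proved in the Appendix, remove them.

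\begin{lemma}\label{var}
Fix $\eps,C_0>0$. Let $z\in\cD\cap\CC^+$ and $\rho\in(0,1]$ satisfy $\Im w\le C_0\rho$ and $n\eta\rho\ge n^\eps$. Then each entry of $W-wI$ has second absolute moment at most $C\rho/(n\eta)$.
\end{lemma}

\begin{lemma}\label{null}
For each $r\in(0,1)$ and all $0<\eta\le1$, $\sup_x\E|U_{\xi^0}(x+i\eta)|\le C_r\eta^{-r}$.
\end{lemma}

We also need an identity of Silverstein and Bai (1995). Let $B$ be symmetric, $\mathcal I$ a set of rows and $a>0$. Put $Q=(B+a\sum_{j\in\mathcal I}\br_j\br_j^T-z)^{-1}$, let $Q_j$ be this resolvent with row $j$ omitted, and let $q_j=\br_j^TQ_j\br_j$. Given $g_*\in\CC^+$, put
\[
\omega=\frac{|\mathcal I|}{n(g_*+1/a)},\qquad \tilde Q=(B+\omega-z)^{-1}.
\]
Then $\Im\omega\le0$ and $\|\tilde Q\|\le1/\eta$. The resolvent and Sherman--Morrison formulas give, for any matrix $T$,
\begin{equation}\label{SB}
\tr T(\tilde Q-Q)=\sum_{j\in\mathcal I}\Big[\frac{\br_j^TQ_jT\tilde Q\br_j}{q_j+1/a}-\frac{n^{-1}\tr QT\tilde Q}{g_*+1/a}\Big].
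\end{equation}

\subsection{Proof of Theorem \ref{th1}}

We begin with the null matrix. By Lemmas \ref{smooth} and \ref{null},
\[
\sup_n\E\Big|\int\sum_{j>l}g_j\,\xi^0\Big|\le C2^{-ls/2}.
\]
A primitive of $\sum_{j\le l}g_j$ is entire. So $\int\sum_{j\le l}g_j\xi^0$ has a Gaussian limit, by Bai and Silverstein (2004) and Pan and Zhou (2008). The displayed bound makes these limits a Cauchy sequence in Wasserstein distance. They converge to a law $N(\mu(f),\sigma^2(f))$, which is then the limit of $T_n^0(f)-pG^{y_n}(f)$.

It remains to prove that $\E|R_n(f)|\to0$. Below, $M$ is used only as an upper bound for the number of spikes. As $0<\gamma<1/2$, we may thus assume $n^\eps\le M\le n^{1/2-\eps}$ for some $\eps>0$. The hypothesis $M=o(n^\gamma)$ is equivalent to $M\tau^\nu\to0$.

\medskip\noindent\underline{Cases A and B.}
Put $\beta=2$ in case A and $\beta=3/2$ in case B, so that $\nu=s/\beta$. Let
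\[
\rho(z)=\min\{1,\ \min_i|w+1/h_i|\}.
\]
Then $\Im w\le C\rho$, so $\rho\ge c\eta$ on $\cD\cap\CC^+$. In case B the real numbers $1/h_i$ have modulus at least $y_n^{-1/2}>|w|$. Hence $|w+1/h_i|\ge\min_\pm|w\pm y_n^{-1/2}|\ge c\sqrt\eta$ by \eqref{sqrt}. In both cases, $\eta\rho\ge c\eta^\beta$ on $\cD\cap\CC^+$.

Since $\|(D^{-1}+wI)^{-1}\|\le1/\rho$, Lemmas \ref{det} and \ref{var} give
\begin{equation}\label{pt}
\E|U_\xi(z)|\le C\Big(\frac{M^2}{n\eta\rho}\Big)^{1/2}+C\frac{M^2}{n\eta\rho}\qquad\text{if }z\in\cD,\ n\eta\rho\ge n^{\eps/2}.
\end{equation}
We claim that for $0<\eta\le1$,
\begin{equation}\label{key}
\sup_x\E|U_\xi(x+i\eta)|\le CM\min\{1,\tau\eta^{-\beta}\}+C\min\{1,n^{-\eps}/\eta\}.
\end{equation}
If $\eta<\tau^{1/\beta}$, this follows from $|U_\xi|\le2\pi M$. If $\eta\ge\tau^{1/\beta}$ and $z\in\cD$, then $n\eta\rho\ge cM$, and we use \eqref{pt} together with $\sqrt t\le t+\min\{1,\sqrt t\}$. For $z\notin\cD$ we use \eqref{far}. The zeros of $1+h_iw$ lie in $J$, so $\rho\ge c$ on $\partial\cD_0$. On this circle apply \eqref{pt} where $\Im z'\ge n^{-1/2}$, and the bound $2\pi M$ elsewhere. This gives $\E|U_\xi(z)|\le C(Mn^{-1/2}+M^2n^{-1}\log n)\le Cn^{-\eps}$, and \eqref{key} is proved.

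Insert \eqref{key} in Lemma \ref{smooth} and sum over $j$. For any $s,s'\in(0,\beta)$ we obtain
\begin{equation}\label{rate}
\E|R_n(f)|\le C\|f\|_{s'}\,M\tau^{s'/\beta}+C\|f\|_s\,n^{-c}.
\end{equation}
The choice $s'=s$ settles these two cases.

\medskip\noindent\underline{Case C.}
For $0\le t\le1$, let $\um_t$ be the companion transform of $F^{y_n,(1-t)\delta_1+tH_n}$, and let $w_t=\um_t/(1+\um_t)\in\CC^+$. The Mar\v{c}enko--Pastur equation becomes
\begin{equation}\label{Zt}
z=Z_t(w_t),\qquad Z_t(v)=Z_0(v)+\frac tn\sum_i\frac{h_i(1-v)^2}{1+h_iv}.
\end{equation}
On the disc $|v|\le(1+\delta)y_n^{-1/2}$, the last term and its derivative are $O(\tau)$, and the term is real for real $v$. So on this disc
\[
\Im Z_t(v)=\Im v\,\{|v|^{-2}-y_n+O(\tau)\}.
\]
This is negative on the upper boundary arc. As $w_t\to0$ at $i\infty$, continuity shows that $w_t$ stays in the disc, and then that $\sqrt{y_n}|w_t|\le1+C\tau$.

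Thus $v_1=\sqrt{y_n}w_t/(1+C\tau)$ and $v_0=\sqrt{y_n}w$ lie in the upper half of the unit disc. From $Z_0(w_t)-Z_0(w)=O(\tau)$ we get $|v_1-v_0|\,|1-v_0v_1|\le C\tau$. Also $|v_1-v_0|\le|v_1-\bar v_0|\le|1-v_0v_1|$, and hence $|1-v_0^2|\le2|1-v_0v_1|$. By \eqref{sqrt},
\begin{equation}\label{wt}
|w_t-w|\le C\min\{\sqrt\tau,\ \tau/\sqrt\eta\},\qquad 0<\eta\le1 .
\end{equation}

Next we check the hypotheses of (F2). By Rouch\'e's theorem, $Z_1$ has exactly two critical points in the disc. They are real and simple, and equal $\pm y_n^{-1/2}+O(\tau)$. Near the other real points of the disc, $Z_1$ is univalent and preserves the real axis. The density of $pF^{y_n,H_n}$ on $(0,\infty)$ is $n\pi^{-1}\Im\um_1(x+i0)$ (Silverstein and Choi, 1995). Together with \eqref{wt}, this shows that its support in $(0,\infty)$ is the interval between the two critical values. The density vanishes like a square root at the ends and is bounded below away from them. Finally, $1+a_i\um_1=(1+h_iw_1)/(1-w_1)$ and $1+\um_1=1/(1-w_1)$ are bounded away from zero. So (F2) applies.

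Let $\xi^*(t)=p(F^{y_n,H_n}-G^{y_n})((t,\infty))-\sum_i\xi_{a_i}(t)$. By (F2), $\sup|\xi-\xi^*|\prec1$. Differentiating the Mar\v{c}enko--Pastur equation gives $n\,\partial_t\um_t=-\partial_z\sum_i\Log(1+h_iw_t)$. Integrating in $t$, and in $z$ from $i\infty$, we find
\[
U_{\xi^*}(z)=\Im\int_0^1\sum_i\{\Log(1+h_iw_t)-\Log(1+h_iw)\}\,dt .
\]
The logarithms are uniformly Lipschitz on the disc, so \eqref{wt} yields
\[
\sup_x\E|U_\xi(x+i\eta)|\le CM\min\{\sqrt\tau,\tau/\sqrt\eta\}+Cn^{s\eps/4}.
\]
In Lemma \ref{smooth}, use this bound when $2^j>n^{\eps/2}$. For the other $j$ use \eqref{key} with $\beta=2$, whose right side is then $O(n^{-\eps/2})$. Since $s<1/2$, summation gives
\[
\E|R_n(f)|\le C\|f\|_s(M\tau^{s+1/2}+n^{-c})\to0 .
\]
This completes the proof of Theorem \ref{th1}. \qed

\subsection{Proof of Theorem \ref{th2}}

The exponent $\gamma$ is strictly increasing in $s$, so $R_n(f_0)\to0$ by Theorem \ref{th1}. We may therefore take $f=(x-x_0)_+^s$. By (F2), $T_n^0(f)\prec n^{-2s/3}$. Since $y_n-y=O(1/n)$, formula \eqref{La} gives $L_a(f)=O(n^{-s})$ in cases A and B, where $\gamma<s$. It gives $L_a(f)=O(n^{-s-1/2})$ in case C. Hence
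\begin{equation}\label{red}
R_n(f)=T_n(f)+o_P(1),
\end{equation}
and the same holds for every test function between $0$ and $f$. Note that $M\tau^\nu\to\kappa^{1+\nu}$.

\medskip\noindent\underline{Cases A and B.}
With $k=1$ in case A and $k=2$ in case B, define the scales
\[
\ell=(\Lambda_k\tau^k)^{1/(k+1)},\qquad\rho=\tau/\ell .
\]
Then $\Lambda_k\rho^k=\ell$, $n\ell\rho=M$ and $\tau=o(\ell)$. Put $B=\sum_{j>M}\br_j\br_j^T$ and $\mathcal I=\{1,\dots,M\}$, so that $Q=(X^T\Sigma X-z)^{-1}$ in \eqref{SB}. Let $g(z)=n^{-1}\tr Q$, $g_B(z)=n^{-1}\tr(B-z)^{-1}$ and
\[
v_n(\zeta)=\rho^{-1}\{g(x_0+\ell\zeta)+1/a\},\qquad\zeta\in\CC^+ .
\]
Up to a real additive constant, $v_n$ is the Stieltjes transform of $\pi_n=M^{-1}\sum_j\delta_{(\lambda_j-x_0)/\ell}$, where the $\lambda_j$ are the eigenvalues of $X^T\Sigma X$. We first find the limit of $\pi_n$.

As $U\to0$, the expression $-1/\um+(y_n-\tau)/(1+\um)$ at $\um=-1/a+U$ equals $x_0+\Lambda_kU^k(1+o(1))+O(\tau)$. Apply (F1) to $B$, a null matrix with $p-M$ rows, and note that $1/(n\ell)=\rho/M$. With high probability and uniformly on compact subsets of $\CC^+$,
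\begin{equation}\label{gB}
\rho^{-1}\{g_B(x_0+\ell\zeta)+1/a\}=\zeta^{1/k}+o(1),
\end{equation}
where the root is the principal one.

Fix $\zeta=it$ with $t\ge4$, and let $z=x_0+\ell\zeta$. By (F3), $|g-g_B|\le M/(nt\ell)=\rho/t$. Hence $1\le\Im v_n(\zeta)\le|v_n(\zeta)|\le C$ with high probability. The same is true when $g$ is replaced by $g_*=\E(g\mid B)$. Changing one of the first $M$ rows moves $g$ by at most $2/(nt\ell)$, so $g-g_*\prec\rho M^{-1/2}$ by the bounded differences inequality.

Use \eqref{SB} with this $g_*$ and $T=I$. The point $(z-\omega-x_0)/\ell$ stays in a compact subset of $\CC^+$. The identity $\|Q\|_F^2=\Im\tr Q/\eta$ and its analogues show that $\|Q\|_F^2$, $\|Q_j\|_F^2$ and $\|\tilde Q\|_F^2$ are all at most $Cn\rho/\ell$. Thus $|n^{-1}\tr Q\tilde Q|\le C\rho/\ell$, and (F3) gives
\[
q_j-g_*\prec\frac{\rho}{\sqrt M},\qquad
\br_j^TQ_j\tilde Q\br_j-\frac1n\tr Q\tilde Q\prec\frac{\rho}{\ell\sqrt M}.
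\]
Both denominators in \eqref{SB} have modulus at least $\rho/2$. So each bracket is $\prec\ell^{-1}M^{-1/2}$, and $g_B(z-\omega)-g(z)\prec\rho M^{-1/2}$. By \eqref{gB}, this means $v_n=(\zeta-1/v_n)^{1/k}+o_P(1)$.

The equation
\begin{equation}\label{cubic}
\zeta=v^k+1/v
\end{equation}
has exactly one root $v(\zeta)$ in $\CC^+$ for each $\zeta\in\CC^+$. This is clear for $\zeta=it$ with $t$ large, and no root can cross the real axis. We have shown that $v_n(it)\to v(it)$ in probability for all $t\ge4$. Apply Vitali's theorem for maps $\CC^+\to\CC^+$ along almost surely convergent subsequences. It follows that $\pi_n$ converges vaguely, in probability, to $\pi^{-1}\Im v(x+i0)\,dx$. On $[0,\infty)$ this measure is supported in $[0,x_*]$, where $x_*=(k+1)k^{-k/(k+1)}$. In Appendix \ref{mellin} we verify that
\begin{equation}\label{mom}
\frac1\pi\int_0^{x_*}x^s\,\Im v(x+i0)\,dx=I_k(s).
\end{equation}

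It remains to show that eigenvalues far above $x_0$, on the scale $\ell$, do not contribute. Let $\psi$ be smooth with $0\le\psi\le1$, $\psi=1$ on $[-1,1]$ and $\psi=0$ off $[-2,2]$. For $A>x_*$, write $f=f_1+f_2$ with $f_1(x)=f(x)\psi((x-x_0)/(A\ell))$. By \eqref{red} and \eqref{mom},
\[
R_n(f_1)=M\ell^sI_k(s)+o_P(1)\ \longrightarrow\ K\kappa^{1+\nu}.
\]
For $j\le3$ we have $|f_2^{(j)}(x)|\le C(x-x_0)^{s-j}\mathbf 1\{x\ge x_0+A\ell\}$. The second differences of $f_2'$ with step $t$ therefore have $L^1$ norm at most $Ct^s\min\{1,(t/A\ell)^{2-s}\}$. So $\|f_2\|_s\le C$, and $\|f_2\|_{s_1}\le C(A\ell)^{s-s_1}$ for any fixed $s_1\in(s,\beta)$. Since $\tau^{1/\beta}\asymp\ell$, inequality \eqref{rate} gives
\[
\limsup_n\E|R_n(f_2)|\le CA^{s-s_1}.
\]
Letting $A\to\infty$ proves the claim.

\medskip\noindent\underline{Case C.}
We have checked that (F2) applies. Evaluating \eqref{Zt} at the critical point $-y_n^{-1/2}+O(\tau)$ shows that the upper edge of $F^{y_n,H_n}$ is $b_n=b+\tau d+o(\tau)$. The critical point is simple. So, uniformly on $[b,b_n]$, the density of $pF^{y_n,H_n}$ is
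\[
(1+o(1))\,\frac n\pi\sqrt{(b_n-x)/\Lambda_2}.
\]
Integrating $(x-b)^s$ against it gives $pF^{y_n,H_n}(f)\sim Kn\tau^{s+3/2}\to K\kappa^{1+\nu}$. By (F2) and integration by parts, $T_n(f)-pF^{y_n,H_n}(f)\prec(\tau+n^{-2/3})^s$, which tends to zero polynomially. With \eqref{red}, this completes the proof of Theorem \ref{th2}. \qed

\section{An application to testing a given spiked model}\label{appl}

Suppose that the data are Gaussian, $0<y<1$ and $p=yn+O(1)$. We wish to test
\[
H_0:\ \Sigma\text{ has $M$ eigenvalues equal to $a$, and all others equal to }1,
\]
with $a$ and $x_0$ as in case A or B of Theorem \ref{th2}. Take the corrected likelihood ratio statistic of Bai et al.\ (2009), and add a penalty for eigenvalues above their predicted position:
\[
f(x)=x-\log x-1+(x-x_0)_+ .
\]
For $\Sigma=I$ the penalty is negligible, so $\mu=-\frac12\log(1-y)$ and $\sigma^2=-2\log(1-y)-2y$, as in that paper. With $\Phi$ the standard normal distribution function, the additive centering suggests rejecting $H_0$ when
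\[
T_n(f)-pG^{y_n}(f)-M(a-1-\log a)>\mu+\sigma\Phi^{-1}(1-\alpha).
\]
By Theorem \ref{th1} with $s=1$, the asymptotic size is $\alpha$ if $M=o(n^{1/3})$ in case A, and if $M=o(n^{2/5})$ in case B. At these orders, Theorem \ref{th2} gives the asymptotic sizes
\begin{align*}
&1-\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{4\,\Lambda_1^{1/2}}{3\pi\sigma}\,\kappa^{3/2}\Big)&&\text{in case A, with }M\sim\kappa n^{1/3},\\
&1-\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{9\sqrt3\,\Lambda_2^{1/3}}{20\pi\sigma}\,\kappa^{5/3}\Big)&&\text{in case B, with }M\sim\kappa n^{2/5}.
\end{align*}
For example, if $y=1/2$, $a=3$ and $M\sim n^{1/3}$, a nominal $5\%$ test has asymptotic size about $0.61$. Adding $K\kappa^{1+\nu}$ to the critical value restores the nominal size.

\appendix
\section{Proofs of Lemmas \ref{var} and \ref{null} and of \eqref{mom}}

\subsection{Proof of Lemma \ref{var}}

We use a cumulant expansion, as in He et al.\ (2018), with (F1) as an a priori bound. Let $u,v$ be columns of $V$, padded with $n$ zeros. Write $\cG_{uv}=u^T\cG v$, $Y=\cG_{uv}-\zeta m\,u^Tv$ and $\Psi^2=\rho/(n\eta)$. The corresponding entry of $W-wI$ is $\zeta Y$. Below, $i$ runs over the first $p$ coordinates and $l$ over the last $n$.

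The hypotheses give $\Psi\le n^{-\eps/2}\rho$ and $1/(n\eta)\le n^{-\eps/2}\Psi$. By (F1), the following hold with high probability:
\begin{itemize}
\item all entries of $\cG$ between $u$, $v$ and the coordinate vectors are bounded by $C$;
\item $\Im\cG_{uu}+\Im\cG_{vv}\le C\rho$ and $|n^{-1}\sum_l\cG_{ll}-\zeta\um|\le\Psi$;
\item $\max|X_{il}|\le n^{-1/4}$, by the moment assumption.
\end{itemize}
We work on this event. Its complement contributes $O(n^{-D})$ to all expectations below, because $\|\cG\|\le Cn$. Put $\alpha_j=|\cG_{ju}|+|\cG_{jv}|\le C$. The identity $\|\cG u\|^2=\Im\cG_{uu}/\Im\zeta$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{ward}
\sum_j\alpha_j^2\le Cn\Psi^2,\qquad\sum_i|u_i|\alpha_i\le C\sqrt n\,\Psi,\qquad\sum_l\alpha_l\le Cn\Psi .
\end{equation}

Start from $\zeta\cG_{uv}+u^Tv=\sum_{i,l}u_iX_{il}\cG_{lv}$ and multiply by $\bar Y$. Regard $F=\cG_{lv}\bar Y$ as a function of $X_{il}$. By Taylor's formula,
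\begin{equation}\label{stein}
\Big|\E X_{il}F-\frac1n\E F'\Big|\le\E\Big[\Big(|X_{il}|^3+\frac{|X_{il}|}n\Big)\sup_{|t|\le|X_{il}|}|F''(t)|\Big].
\end{equation}
Derivatives are computed from $\cG'_{jk}=-\cG_{ji}\cG_{lk}-\cG_{jl}\cG_{ik}$. The first-order terms sum to
\begin{align*}
\frac1n\sum_{i,l}u_iF'&=-\frac1n\sum_l\big\{(\cG_{ll}\cG_{uv}+\cG_{lu}\cG_{lv})\bar Y+\cG_{lv}(\bar\cG_{uu}\bar\cG_{lv}+\bar\cG_{ul}\bar\cG_{uv})\big\}\\
&=-\zeta\um\,\cG_{uv}\bar Y+O(\Psi|Y|+\Psi^2).
\end{align*}

For the remainder, put $\alpha=\alpha_i+\alpha_l$ and
\[
N_{il}=\alpha|Y|+\alpha_l\alpha^2+n^{-1/2}\alpha^3 .
\]
Let $N_{il}(t)$ be its value when $X_{il}$ is replaced by $t$. For $|t|\le|X_{il}|$, a Neumann series in the $2\times2$ block $\{i,l\}$ shows that the entries of $\cG$ stay bounded and that $\alpha$ changes by a bounded factor. Moreover $\cG_{lu}',\cG_{lv}',\cG_{lv}''=O(\alpha)$, $Y'=O(\alpha_i\alpha_l)$ and $Y''=O(\alpha^2)$. Hence, for $|t|,|t'|\le|X_{il}|$,
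\[
|F''(t)|\le CN_{il}(t)\le C(1+\sqrt n|X_{il}|)N_{il}(t').
\]
Take $t'=0$. As $N_{il}(0)$ is independent of $X_{il}$, the right side of \eqref{stein} is at most $Cn^{-3/2}\E N_{il}(0)$. Next take $t=0$ and $t'=X_{il}$, on the event $\sqrt n|X_{il}|\le2$. This event is independent of $N_{il}(0)$ and has probability at least $3/4$, so $\E N_{il}(0)\le C\E N_{il}$. Finally, \eqref{ward} and $\sum|u_i|\le\sqrt p$ give
\[
n^{-3/2}\sum_{i,l}|u_i|N_{il}\le C(\Psi|Y|+\Psi^2).
\]
Since $zm(1+\um)=-1$, we have $\zeta(1+\um)\cG_{uv}+u^Tv=\zeta(1+\um)Y$. Altogether, $\E|Y|^2\le C\Psi\,\E|Y|+C\Psi^2$, and so $\E|Y|^2\le C\Psi^2$. \qed

\subsection{Proof of Lemma \ref{null}}

Fix a small $\eps>0$. For $\eta<n^{-\eps}$ the bound follows from $\sup|\xi^0|\prec1$, which is (F2). In view of \eqref{far}, it is enough to prove
\[
\E|U_{\xi^0}(z)|\le C\log(2+1/\eta),\qquad z\in\cD,\quad\eta\ge n^{-\eps}.
\]
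Let $Q=(X^TX-z)^{-1}$ and $g=n^{-1}\tr Q$, with $Q_j$ and $q_j$ as in \eqref{SB}. We take $\eps$ so small that each error of the form $n^{-1/2}\eta^{-C}$ below is at most $n^{-2/5}$. In particular $q_j-\um\prec n^{-2/5}$, by (F1) and (F3).

\medskip\noindent\emph{The variance.}
Let $\E_j$ denote expectation given $\br_1,\dots,\br_j$. Up to a term not depending on $\br_j$, the variable $U_{\xi^0}(z)$ equals $\Arg(1+q_j)$. Expand this to first order around $q_j=\um$, with remainder $\prec n^{-4/5}$. The martingale decomposition and (F3) give
\[
\operatorname{Var}U_{\xi^0}(z)\le Cn^{-2}\sum_{j=1}^p\E\|\E_jQ_j\|_F^2+o(1).
\]
Apply \eqref{SB} to the resolvent $Q_j$, with $B=\sum_{i<j}\br_i\br_i^T$, $\mathcal I=\{j+1,\dots,p\}$, $a=1$ and $g_*=\um$. By (F1) and (F3),
\[
n^{-1}\tr T(\tilde Q-Q_j)\prec n^{-2/5}
\]
whenever $T$ depends only on $\br_1,\dots,\br_{j-1}$ and $\|T\|\le C/\eta$. Choosing $T=(\tilde Q-\E_jQ_j)^*$ gives $\E\|\tilde Q-\E_jQ_j\|_F^2=o(n)$. Choosing $T=I$ gives $n^{-1}\Im\tr\tilde Q\le2\Im\um$ with high probability. On this event
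\[
\frac1n\|\tilde Q\|_F^2\le\frac{2\Im\um}{\eta-\Im\omega}\le\frac{C}{\eta+(p-j)/n}.
\]
Summing over $j$, we obtain $\operatorname{Var}U_{\xi^0}(z)\le C\log(2+1/\eta)$.

\medskip\noindent\emph{The mean.}
We have $1+zg=n^{-1}\sum_jq_j/(1+q_j)$. Put $\hat g=\E g$. Then
\begin{align*}
\E(q_j-\hat g)&=\frac1n\,\E\frac{\br_j^TQ_j^2\br_j}{1+q_j},\\
\E(q_j-\hat g)^2&=\frac1{n^2}\,\E\Big[2\tr Q_j^2+(\E x_{11}^4-3)\sum_l(Q_j)_{ll}^2\Big]+o(1/n),
\end{align*}
and $\E|q_j-\hat g|^3=o(1/n)$. By (F1) and Cauchy's estimate, with high probability $n^{-1}\tr Q_j^2=\um'+o(1)$ and the diagonal entries of $Q_j$ are bounded. So both displayed quantities are $O((1+|\um'|)/n)$. Expanding $q_j/(1+q_j)$ to second order around $\hat g$ yields
\[
-\frac1{\hat g}+\frac{y_n}{1+\hat g}=z+O\Big(\frac{1+|\um'|}{n}\Big).
\]
By (F1), $|\hat g-\um|\le n^{-1/2}=o(1/|\um'|)$. Comparing with \eqref{Z0} therefore gives
\[
n|\hat g-\um|\le C(1+|\um'|^2).
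\]
The right side is at most $C/\eta$ on $\cD$, and it is bounded on $\partial\cD_0$.

Now $\E U_{\xi^0}$ is the imaginary part of a primitive of $-n(\hat g-\um)$. At a point of $\partial\cD_0$ with $\eta=n^{-\eps}$ it is $o(1)$, because $\sup|\xi^0|\prec1$ and $\xi^0$ is supported in $J$ with high probability. Integrate from there along $\partial\cD_0$ to the top of this circle, and then along a segment to $z$. This gives $|\E U_{\xi^0}(z)|\le C\log(2+1/\eta)$. \qed

\subsection{Proof of \eqref{mom}}\label{mellin}

Both sides are analytic for $\Re s>-1$, so we may assume $-1<s<0$. As $x$ increases from $0$ to $x_*$, the root $v(x+i0)$ of \eqref{cubic} moves from $e^{i\pi/(k+1)}$ to $k^{-1/(k+1)}$. It follows the arc $\mathcal C$ given in polar coordinates by $r^{k+1}=\sin t/\sin kt$, which lies in the sector $r\le1$, $0\le t\le\pi/(k+1)$. After an integration by parts, the left side of \eqref{mom} becomes
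\[
-\frac1{\pi(s+1)}\,\Im\int_{\mathcal C}(1+v^{k+1})^{s+1}v^{-s-1}\,dv .
\]
Deform $\mathcal C$ into the two radii through the origin, where the integrand is integrable because $s<0$. The real radius contributes nothing to the imaginary part. The other radius gives
\[
-\frac{\sin\frac{\pi s}{k+1}}{\pi(s+1)}\int_0^1(1-r^{k+1})^{s+1}r^{-s-1}\,dr
=-\frac{\sin\frac{\pi s}{k+1}}{\pi(s+1)(k+1)}\,\mathrm B\Big(-\frac s{k+1},\,s+2\Big).
\]
By the reflection formula for $\Gamma$, this equals $I_k(s)$. \qed

\end{document}
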